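\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ka}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\logit}{logit}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{How Wide Must A Universal Graph Embedding Be\\ To Decode Adaptive Graph Kernels?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph embeddings can be trained by asking a bilinear decoder to reproduce graph kernels. The \textsc{DUGnn} model of Verma and Zhang does this with an \emph{adaptive} target, which is the largest of $K$ kernels for two graphs of the same class and the smallest for two graphs of different classes. We determine the worst-case embedding width that this target requires. At entrywise accuracy $\eps$ it is $\exp(\Theta(\sqrt K/\eps))$, up to a factor logarithmic in the number of graphs. The lower bound holds for every monotone output function, and even for embeddings that only put the neighbors of each graph in approximately the right order. The cause is the use of both rules together: the maximum alone, the minimum alone, and each threshold of the target need only width $K^{O(1/\eps)}$, up to the same factor. An output function with one turning point attains this smaller width for the whole target. We also show that, for bounded scores, the mean squared loss can decay only polylogarithmically in the width, and that the decoder's sigmoid raises the cost of a single kernel from polynomial to $\exp(\Theta(1/\sqrt\eps))$.
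\end{abstract}

\section{Introduction}

Embeddings are useful because a short vector can stand in for an expensive similarity computation. For a kernel, a classical guarantee supports this. A random projection reproduces any normalized kernel on $m$ objects to accuracy $\eps$ in $O(\eps^{-2}\log m)$ dimensions~\cite{jl}. It is therefore tempting to treat anything built from a few kernels as a reasonable target for a narrow embedding.

The deep universal graph embedding (\textsc{DUGnn}) of Verma and Zhang~\cite{dugnn} is trained on such targets. Its decoder turns two graph embeddings into a similarity $\sigma(z_i^TWz_j)$. In pretraining, this number is regressed on each of $K$ graph kernels. In fine tuning, it is regressed on the maximum of the kernels when the class labels agree, and on their minimum when they differ. The theory in~\cite{dugnn} concerns the encoder. We ask about the decoder: \emph{how wide must the embedding be before these targets can be reproduced at all, whatever the encoder?}

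Three difficulties stand in the way of a sharp answer. First, a nonlinearity applied after the bilinear form can lower the required rank exponentially, and a lower bound should not disappear when the sigmoid is replaced by another monotone function. Second, the usual tool for such bounds is the sign rank of a thresholded matrix, and it fails here because every threshold of the target is easy. Third, the natural polynomial approximations to a maximum lose logarithmic factors, and these losses appear in the exponent.

\head{Our contributions are the following.}
\begin{itemize}
\item We prove that the adaptive target needs width $\exp(\Theta(\sqrt K/\eps))$. The sigmoid attains this rate and no monotone function improves it (Theorem~\ref{thm:main}). The dependence on $\eps$ already occurs for the three kernels used in~\cite{dugnn}.
\item We prove a lower bound of order $B^{-2}(\log h)^{-5/2}$ on the mean squared loss at width $h$, for scores bounded by $B$ (Theorem~\ref{thm:mse}).
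\item We identify which parts of the decoder are responsible. Dropping monotonicity makes the width polynomial in $K$ (Theorem~\ref{thm:fold}). Dropping the adaptive rule but keeping the sigmoid leaves a cost of $\exp(\Theta(1/\sqrt\eps))$ (Theorem~\ref{thm:unsup}).
\end{itemize}

\section{Related Work}

\textbf{Low-Rank Decoders}: Matrices generated by suitable analytic functions have entrywise approximations of low rank~\cite{udell,budz}. The maximum is not analytic, so these results do not cover it. Monotone output functions have been used to escape rank limits in node embeddings~\cite{chan} and in language models~\cite{ganea}. The least rank attainable with such functions is called monotone rank, and it can be bounded below by sign ranks~\cite{lien}. Our lower bound concerns a version of monotone rank with a margin.

\head{Embeddings of Maxima}: The closest work is on replacing multi-vector retrieval by single vectors. For the largest inner product of one query with $K$ document vectors, Jayaram~\cite{jay} proved that approximating the scores needs dimension $(\eps^2K)^{\Omega(1/\eps)}$. Jayaram, Lin, Mirrokni and Woodruff~\cite{jlmw} raised this to $K^{\Omega_\delta(\eps^{-2+\delta})}$ for $K$ polynomially large in $1/\eps$. These bounds allow no output function. Agarwal et al.~\cite{agarwal} observed that the instance of~\cite{jay} is easy to rank. They used sign rank to prove a ranking lower bound for Chamfer similarity, of size $\exp(\Omega(1/\sqrt\eps))$ at margin $\eps$. At a fixed margin, all of these bounds are at most polynomial in the number of vectors. For our target the ranking bound is exponential in $\sqrt K$ at a fixed margin, and it is tight in both parameters.

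\head{Polynomial Methods}: Averaging a low-rank matrix to obtain a polynomial is the idea behind Razborov's bounds for symmetric predicates~\cite{razborov}; see also Sherstov's pattern matrix method~\cite{sherstov}. Razborov's bound for disjointness gives $\exp(\Omega(\sqrt K))$ for approximating a maximum at constant accuracy with no output function. Our exponents $1/\eps$ and $1/\sqrt\eps$ parallel his bounds for thresholds in the middle and at the end of the range. The main new step here is Lemma~\ref{lem:key}, which handles an unknown output function and yields the product $\sqrt K/\eps$. This rate is familiar from quantum algorithms that optimize over estimated values; see~\cite{wang,bae}. Our upper bound uses a polynomial form of the search recursion of H{\o}yer, Mosca and de Wolf~\cite{hmw}, in which we control the size of the coefficients.

\section{Width Of The Adaptive Graph Kernel Decoder}

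\textbf{Basic Setup and Notations}: A dataset consists of $m\ge2$ graphs with class labels. A \emph{kernel} is a positive semidefinite $m\times m$ matrix with unit diagonal and entries in $[0,1]$. Examples are the cosine-normalized Weisfeiler--Lehman subtree (WL)~\cite{wl}, shortest-path (SP)~\cite{sp} and FGSD~\cite{fgsd} kernels. Given kernels $\Ka^{(1)},\dots,\Ka^{(K)}$, the \emph{adaptive target} of~\cite{dugnn} is
\[
T_{ij}=\begin{cases}\max_k\Ka^{(k)}_{ij}&\text{if graphs $i$ and $j$ are in the same class,}\\[2pt] \min_k\Ka^{(k)}_{ij}&\text{otherwise.}\end{cases}
\]
An \emph{embedding of width $h$} consists of vectors $z_i\in\R^h$ and a matrix $W\in\R^{h\times h}$. Its \emph{scores} are $M_{ij}=z_i^TWz_j$. The vectors may depend on the whole dataset and its labels. Our lower bounds therefore apply to every encoder, while our upper bounds describe the capacity of the decoder only.

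The embedding \emph{$\eps$-fits $T$ through the link $\phi$} if $|\phi(M_{ij})-T_{ij}|\le\eps$ for all $i,j$. We take the link $\sigma$ of~\cite{dugnn} to be the logistic sigmoid, with inverse $\logit t=\log\frac t{1-t}$. The embedding \emph{$\eps$-orders $T$} if
\[
T_{ij}>T_{il}+2\eps\quad\Longrightarrow\quad M_{ij}>M_{il}\qquad\text{for all }i,j,l.
\]
An $\eps$-fit through any nondecreasing link $\eps$-orders $T$, even when each graph $i$ has its own link. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $0<\eps\le\eps_0$ for a small absolute constant $\eps_0$.

\subsection{Entrywise Accuracy And Ordering}

\begin{theorem}[Optimal Width For The Adaptive Target]\label{thm:main}
Let $K\ge2$.
\begin{enumerate}
\item[(a)] For every dataset and any $K$ kernels, some embedding of width at most $e^{C\sqrt K/\eps}\log m$ $\eps$-fits $T$ through $\sigma$.
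\item[(b)] There are a two-class dataset and $K$ kernels for which every embedding that $\eps$-orders $T$ has width at least $e^{c\sqrt K/\eps}$. For $K=2$ the kernels can be taken to be WL, of any depth, and SP.
\item[(c)] For the three kernels WL, SP and FGSD, there is a two-class dataset on which every $\eps$-fit of $T$ through $\sigma$ has width at least $e^{c/\eps}$.
\end{enumerate}
In (b) and (c), the graph sizes and $\log m$ are polynomial in $K/\eps$.
\end{theorem}

\noindent\textbf{Remarks}: By the last sentence, (a) and (b) match up to the constant in the exponent. The idea behind (b) is as follows. A maximum is cheap to order with scores like $\sum_ke^{\beta\Ka^{(k)}}$, which are sharply convex in the target. A minimum is cheap with scores like $-\sum_ke^{-\beta\Ka^{(k)}}$, which are sharply concave. A single scale of scores cannot be both. The proof finds a level at which the scale is unsuitable for one of the two rules. Near that level it extracts a polynomial of degree $O(\eps\log h)$ that approximates the AND of $K$ bits.

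\subsection{Mean Squared Loss}

The training objective in~\cite{dugnn} averages over pairs. Averaging does not remove the obstruction as long as the scores are moderate.

\begin{theorem}[Slow Decay Of The Adaptive Loss]\label{thm:mse}
Take the kernels WL, SP and FGSD. For every $h\ge2$ there is a two-class dataset of graphs with $O(\log^4h)$ nodes such that, for $1\le B\le h$, every embedding of width $h$ with scores in $[-B,B]$ satisfies
\[
\frac1{m^2}\sum_{i,j}\big(\sigma(M_{ij})-T_{ij}\big)^2\ \ge\ \frac{c}{B^2(\log h)^{5/2}}.
\]
\end{theorem}

\noindent\textbf{Remarks}: By comparison, truncating the spectrum of one kernel gives mean squared error at most $1/h$ with the identity link. In the other direction, Theorem~\ref{thm:main}(a) gives loss $O((\log h)^{-2})$ for three kernels once $h\ge\log^2m$, and its proof uses scores of size $O(\log\log h)$. We do not determine the exact exponent between $2$ and $5/2$, and Theorem~\ref{thm:mse} says nothing about unbounded scores.

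\section{Ablation Studies And Discussion}

We now remove one feature of the decoder at a time. Table~\ref{tab} collects the outcomes.

\head{How much of the cost comes from monotonicity?}

\medskip\noindent Put $e_{ij}=1$ for graphs in the same class and $e_{ij}=-1$ otherwise.

\begin{theorem}[One Turning Point Suffices]\label{thm:fold}
Let $K\ge2$ and $\beta=\eps^{-1}\log(2K)$. For every dataset and any $K$ kernels, each of the following is achieved by some embedding of width at most $K^{C/\eps}\log m$.
\begin{enumerate}
\item[(a)] The scores are positive and $|\beta^{-1}\log M_{ij}-e_{ij}T_{ij}|\le\eps$ for all $i,j$. In particular, the embedding $\eps$-fits $T$ through $\phi(u)=\beta^{-1}|\log u|$.
\item[(b)] For a given $\theta\in[0,1]$, the scores are positive where $T_{ij}\ge\theta+\eps$ and negative where $T_{ij}\le\theta-\eps$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks}: In (a), $M$ orders the same-class neighbors of each graph and $-M$ orders the remaining neighbors. So the exponential dependence on $\sqrt K$ is entirely the cost of \emph{interleaving} the two lists. At fixed $\eps$, Theorems~\ref{thm:main} and~\ref{thm:fold} give two matrices that can each be ordered in rank $\mathrm{poly}(K)$, but that need rank $e^{\Omega(\sqrt K)}$ when placed side by side.

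\head{What remains without the adaptive rule?}

\begin{theorem}[Optimal Width For The Unsupervised Targets]\label{thm:unsup}
For every dataset and any $K\ge1$ kernels, there are vectors $z_i$ of dimension at most $Ke^{C/\sqrt\eps}\log m$ and matrices $W_k$ with $|\sigma(z_i^TW_kz_j)-\Ka^{(k)}_{ij}|\le\eps$ for all $i,j,k$. Conversely, there is a dataset, with graph sizes and $\log m$ polynomial in $1/\eps$, on which every $\eps$-fit of the WL kernel through $\sigma$ has width at least $e^{c/\sqrt\eps}$. The same holds for SP.
\end{theorem}

\noindent\textbf{Remarks}: The sigmoid helps in reconstructing sparse adjacency matrices~\cite{chan}, but for kernels it is exponentially worse than having no link. The difficulty comes from nearly orthogonal graphs, where the scores must follow the singularity of the logarithm.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Target & Link & Worst-case width\\
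\midrule
One kernel & identity & $O(\eps^{-2})$ \quad (classical)\\
One kernel & sigmoid & $\exp(\Theta(1/\sqrt\eps))$\\
Adaptive & $\beta^{-1}|\log u|$ & at most $K^{O(1/\eps)}$\\
Adaptive & sigmoid, or the best monotone link & $\exp(\Theta(\sqrt K/\eps))$\\
\bottomrule
\end{tabular}
\caption{Width needed for entrywise accuracy $\eps$. Upper bounds carry a factor $\log m$.}\label{tab}
\end{table}

\section{Conclusions}

Choosing between the largest and the smallest kernel by class label turns targets that are easy to embed into one that needs width $\exp(\Theta(\sqrt K/\eps))$, even for approximate ordering. These are worst-case statements on large datasets. They limit what a universal embedding can guarantee, and they do not predict accuracy on any particular benchmark. They suggest two changes to the decoder: omit the sigmoid when regressing on a kernel, and allow the link to turn when regressing on the adaptive target.

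\appendix
\section{Appendix: Standard Facts}

\textbf{(F1) Factorization norm.} Let $\gamma_2(A)$ be the least value of $\max_i\|a_i\|\max_j\|b_j\|$ over factorizations $A_{ij}=\langle a_i,b_j\rangle$. This is a norm, and it is submultiplicative under the entrywise product $\circ$. It is at most $1$ for every kernel, including the all-ones matrix $\mathbf J$ and the same-class indicator matrix $\mathbf S$. If $A$ is $m\times m$, $\gamma_2(A)\le\Gamma$ and $0<\delta\le\Gamma$, then some embedding of width $C\Gamma^2\delta^{-2}\log m$ has all its scores within $\delta$ of $A$~\cite{jl,ls}. One projects the factors at random and takes $z_i=(a_i,b_i)$.

\head{(F2) Polynomials.} For $p=\sum_\nu c_\nu s^\nu$ put $\|p\|=\sum_\nu|c_\nu|2^{|\nu|}$. This norm is submultiplicative, and it bounds the sum of the absolute coefficients of both $p(s)$ and $p(\one-s)$. By Bernstein's growth inequality and Cauchy's estimate, a univariate polynomial of degree $d$ satisfies $\|p\|\le C^d\max_{[0,1]}|p|$.

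For $0\le\theta<\theta+\ell\le1$ and $0<\delta\le1/2$, there is a \emph{step polynomial} $[0,1]\to[0,1]$ of degree at most $C\ell^{-1}\log(1/\delta)$ that is at most $\delta$ on $[0,\theta]$ and at least $1-\delta$ on $[\theta+\ell,1]$. It is obtained from Jackson's theorem by majority amplification.

\head{(F3) Two-constants theorem.} Let $G$ be entire and $L\ge0$. If $|G|\le e^L$ on the disc $|\zeta|\le R$ and $|G|\le1$ on $[-R,R]$, then $|G(\zeta)|\le e^{2L|\zeta|/R}$ on the disc. Indeed, the harmonic measure of the arc in either half-disc is $\frac2\pi|\arg\frac{R+\zeta}{R-\zeta}|\le2|\zeta|/R$.

\head{(F4) Degree of AND}~\cite{ns}. A real polynomial that is within $1/3$ of the indicator of $\{\one\}$ on $\{\pm1\}^K$ has degree at least $c\sqrt K$.

\section{Proof of Theorem \ref{thm:main}}

Part I proves (a). Part II proves an inequality for polynomials. Part III constructs the datasets and reduces (b) and (c) to that inequality.

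\head{Proof Part I (Upper Bound)}: We first test whether the maximum exceeds a threshold.

\begin{lemma}[Threshold Test]\label{lem:test}
Let $0\le\theta<\theta+\ell\le1$ and $0<\delta\le1/2$. There is a polynomial $Q:[0,1]^K\to[0,1]$ such that $Q(s)\le\delta$ when $\max s\le\theta$, $Q(s)\ge1-\delta$ when $\max s\ge\theta+\ell$, and $\log\|Q\|\le C\sqrt K\,\ell^{-1}\log(1/\delta)$.
\end{lemma}

\noindent\textbf{Proof}: As in~\cite{hmw}, we alternate amplification with error reduction. Let $J=\lceil\log_9K\rceil$, and let $\chi_j$ be the step polynomial with error $100^{-j-1}$. Starting from $g_0=1$, define for $0\le j\le J$
\[
u_j=\frac1K\sum_{k=1}^K\prod_{i=0}^j\chi_i(s_k),\qquad p_j=g_ju_j,\qquad g_{j+1}=g_j(3-4p_j)^2 .
\]
On $[0,1]^K$ we have $1\ge u_0\ge u_1\ge\dots\ge0$, so $0\le p_{j+1}\le p_j(3-4p_j)^2$. The map $p\mapsto p(3-4p)^2$ preserves $[0,1]$. By induction, $p_j\in[0,1]$ and $g_j\le9^j$.

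If $\max s\le\theta$, then $\sum_jp_j\le\sum_j9^j100^{-j-1}\le1/91$. If $\max s\ge\theta+\ell$, then $u_J\ge1/(2K)$, and we claim that $\sum_jp_j\ge1/8$. Otherwise $g_J\ge9^J(1-\frac83\sum_{j<J}p_j)\ge2K/3$, which gives $p_J\ge1/3$, a contradiction. Hence $Q_0=1-\prod_j(1-p_j)$ is at most $1/91$ in the first case and at least $1-e^{-1/8}>1/9$ in the second.

By (F2), $\log\|u_j\|\le C(j+1)^2/\ell$. So $N_j=\log\max(1,\|g_j\|)$ satisfies $N_{j+1}\le3N_j+C(j+1)^2/\ell$. This gives $N_j\le C3^j/\ell$ and $\log\|Q_0\|\le C\sqrt K/\ell$. Finally, take $N=\lceil C\log(1/\delta)\rceil$ and
\[
Q=\sum_{i\ge N/20}\binom NiQ_0^i(1-Q_0)^{N-i}.
\]
Hoeffding's inequality gives the error bounds, and $\|Q\|\le(1+2\|Q_0\|)^N$. \hfill$\square$

\medskip
Fix $s\in[0,1]^K$ and let $t=\max s$. We run a random search for $t$, starting from the interval $[0,1]$. At step $j\ge0$ the interval has length $\ell_j=(2/3)^j$, and we stop once $\ell_j\le\eps$. Otherwise, take the test $Q$ whose gap is the middle third of the interval and whose error is $\delta_j=\frac12(\eps/\ell_j)^3$. Discard the lowest third with probability $Q(s)$, and the highest third with probability $1-Q(s)$. If $t$ is in the interval before this step, it is lost with probability at most $\delta_j$.

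Let $\hat t$ be the final midpoint clipped to $[\eps,1-\eps]$. Let $t'$ be $t$ clipped in the same way, and put $d=|\hat t-t'|$. If $t$ is lost at step $j$ then $d\le\ell_j$, so
\[
\E d^2\le\eps^2+\sum_j\delta_j\ell_j^2\le3\eps^2 .
\]
The function $p(s)=\E\logit\hat t$ is a polynomial in $s$. Summing over the search tree gives
\[
\log\|p\|\le\log\log(1/\eps)+C\sum_j\sqrt K\,\ell_j^{-1}\log(2\ell_j/\eps)\le C\sqrt K/\eps .
\]
Both $t'/\hat t$ and $(1-t')/(1-\hat t)$ are at most $1+d/\eps$. Therefore
\[
|p(s)-\logit t'|\le\frac{\E[d(1+d/\eps)]}{t'(1-t')}\le\frac{5\eps}{t'(1-t')}\le10 .
\]
Since $\sigma'(\logit t'+v)\le e^{|v|}t'(1-t')$, we get $|\sigma(p(s))-\max s|\le C\eps$. Since $\sigma(-u)=1-\sigma(u)$, we also get $|\sigma(-p(\one-s))-\min s|\le C\eps$. Apply $p$ entrywise and put
\[
A=\mathbf S\circ p(\Ka^{(1)},\dots,\Ka^{(K)})-(\mathbf J-\mathbf S)\circ p(\mathbf J-\Ka^{(1)},\dots,\mathbf J-\Ka^{(K)}).
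\]
Then $|\sigma(A_{ij})-T_{ij}|\le C\eps$ and $\gamma_2(A)\le3\|p\|$. Applying (F1) with $\delta=\eps$, and rescaling $\eps$ by a constant, proves (a).

\head{Proof Part II (An Inequality For Polynomials)}: In the next lemma, $\psi$ plays the role of the inverse of the unknown link.

\begin{lemma}[A Common Scale For Maximum And Minimum]\label{lem:key}
Let $K\ge2$, $0<w\le1/100$ and $L\ge1$. Let $\psi:\R\to\R$ be nondecreasing, with $\psi(\pm w)=\pm1$ and $|\psi|\le e^L/2$. Let $F_+$ and $F_-$ be real polynomials bounded in modulus by $e^L/2$ on the closed unit polydisc of $\mathbb C^K$. Suppose that for all $s\in[-1,1]^K$,
\begin{equation}\label{eq:sand}
\psi(\min s-w/2)-\tfrac1{10}\ \le\ F_-(s)\ \le\ \psi(\min s+w/2)+\tfrac1{10},
\end{equation}
and that the same holds for $F_+$ with $\max s$ in place of $\min s$. Then $L\ge c\sqrt K/w$.
\end{lemma}

\noindent\textbf{Proof}: \emph{Step 1: choosing a level.} Divide $\R$ into cells of length $w$ with midpoints $b\in w(\mathbb Z+\frac12)$. Put $\Delta(b)=\psi(b+w/2)-\psi(b-w/2)$ and $\Lambda=16L$. Choose a midpoint $a$ that maximizes $\Delta(a)e^{-\Lambda a^2}$, and write $\Delta=\Delta(a)$. The hypotheses are preserved when $\psi(b)$ is replaced by $-\psi(-b)$ and $F_\pm(s)$ by $-F_\mp(-s)$. So we may assume $a>0$, and from here on we use only $F_-$.

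Since $\Delta(w/2)+\Delta(-w/2)=2$, we have $\Delta e^{-\Lambda a^2}\ge e^{-\Lambda w^2/4}$. Together with $\Delta\le e^L$ and the choice of $a$, this gives
\begin{equation}\label{eq:level}
\Delta\ge1,\qquad a\le\tfrac14+\tfrac w2,\qquad \Delta(b)\le\Delta e^{\Lambda(b^2-a^2)}\ \text{ for every midpoint }b .
\end{equation}
In particular $\Delta(a-w)\le\Delta$, because $|a-w|\le a$.

\emph{Step 2: growth near this level.} Fix $v\in[-1,1]^K$ and $\theta\in[0,w]$. Put $g(\zeta)=F_-(a\one+\zeta v)$ and $g_\theta(\zeta)=g(\zeta+\theta)-g(\zeta)$. Then $|g_\theta|\le e^L$ on the disc $|\zeta|\le1/2$.

For real $|t|\le1/2$, let $b=a+\min_k(tv_k)$. By \eqref{eq:sand},
\[
|g_\theta(t)|\le\psi(b+3w/2)-\psi(b-3w/2)+\tfrac15 .
\]
The interval $[b-3w/2,b+3w/2]$ is covered by at most four cells, whose midpoints $b'$ lie within $2w$ of $b$. Since $a>0$ and $|b|+w\le1$,
\[
b'^2-a^2\le b^2-a^2+4w\le2av_1t+t^2+4w .
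\]
Put $\Phi(\zeta)=\Lambda(2av_1\zeta+\zeta^2+4w)$. We have $\Delta e^{\Phi(t)}\ge\Delta e^{\Lambda(4w-a^2)}\ge1$, so \eqref{eq:level} gives $|g_\theta(t)|\le5\Delta e^{\Phi(t)}$.

On the disc $|\zeta|\le1/2$ we have $|\Phi(\zeta)|\le\Lambda(2|\zeta|+4w)\le32L$. Thus $g_\theta e^{-\Phi}/(5\Delta)$ is bounded by $1$ on the real diameter and by $e^{33L}$ on the disc. By (F3),
\[
|g_\theta(\zeta)|\le5\Delta e^{CL(|\zeta|+w)}\qquad(|\zeta|\le1/2).
\]
Now use the identity $wg'(\zeta)=g_w(\zeta)-\int_0^wg_\theta'(\zeta)\,d\theta$, and bound $g_\theta'$ by Cauchy's estimate on circles of radius $w$. This gives $w|g'(\zeta)|\le10\Delta e^{CL(|\zeta|+w)}$ for $|\zeta|\le1/4$.

Write $F_-(a\one+wv)=\sum_dP_d(v)$, with $P_d$ homogeneous of degree $d$. Cauchy's estimate for $g'$ on the circle $|\zeta|=Rw$ yields
\begin{equation}\label{eq:hom}
|P_d(v)|\le10\Delta\,e^{CLwR}R^{1-d}\qquad\big(d\ge1,\ \ v\in[-1,1]^K,\ \ 1\le R\le\tfrac1{4w}\big).
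\end{equation}

\emph{Step 3: $Lw\ge c$.} We may suppose that $Lw\le1/24$. Take $R=1/(4Lw)\ge6$ in \eqref{eq:hom}. By homogeneity, $\sum_{d\ge2}|P_d(v)|\le C\Delta Lw$ on $[-3,3]^K$. The points $v'=(-1,3,1,\dots,1)$ and $v''=(3,-1,1,\dots,1)$ have midpoint $\one$, and \eqref{eq:sand} gives
\[
2F_-(a\one+w\one)-F_-(a\one+wv')-F_-(a\one+wv'')\ge2\Delta-\tfrac25\ge\Delta .
\]
The terms $P_0$ and $P_1$ cancel on the left. Hence $\Delta\le C\Delta Lw$, as required.

\emph{Step 4: extracting AND.} Take $R=4$ in \eqref{eq:hom}. There is an integer $D\le C(1+Lw)$ such that $\sum_{d>D}|P_d|\le\Delta/10$ on $[-1,1]^K$. By Step 3, $D\le CLw$. Put
\[
Q=\frac1\Delta\Big(\sum_{d\le D}P_d-\psi(a-w/2)\Big).
\]
By \eqref{eq:sand} and $\Delta(a-w)\le\Delta$, we have $Q(\one)\ge0.8$, while $-1.2\le Q\le0.2$ at every other point of $\{\pm1\}^K$. So $(Q+\frac12)^2/(Q(\one)+\frac12)^2$ equals $1$ at $\one$ and lies in $[0,49/169]\subset[0,1/3]$ at the other points. By (F4), $2D\ge c\sqrt K$. \hfill$\square$

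\head{Proof Part III (From Embeddings To Polynomials)}: Let $\Omega=\mathbb Z_q^{K\times n}$. We need $q=2$ here and $q=3$ for Theorem~\ref{thm:unsup}. For $x,y\in\Omega$, let $\alpha_k(x,y)$ be the fraction of indices $i$ with $x_{ki}=y_{ki}$, and let $\rho_k=(q\alpha_k-1)/(q-1)$.

For $s\in[-\frac1{q-1},1]^K$, define a law $\mu_s$ on pairs $(x,y)$ as follows. Draw $x$ uniformly. Independently for each $(k,i)$, let $y_{ki}=x_{ki}$ with probability $(1+(q-1)s_k)/q$, and otherwise let $y_{ki}$ be a uniformly chosen different symbol. Both marginals of $\mu_s$ are uniform, and $\mu_0$ is uniform on $\Omega^2$. By Hoeffding's inequality, for $\gamma>0$,
\begin{equation}\label{eq:hoeff}
\mu_s\big(\|\rho-s\|_\infty>\gamma\big)\le\eta:=2Ke^{-n\gamma^2/2}.
\end{equation}

\begin{lemma}[Averaging]\label{lem:avg}
Let $A$ be a real $\Omega\times\Omega$ matrix of rank at most $r$, with entries in $[-r,r]$. Then $F(s)=\E_{\mu_s}A(x,y)$ is a real polynomial, bounded in modulus by $r^{3/2}$ on the closed unit polydisc.
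\end{lemma}

\noindent\textbf{Proof}: Let $\chi$ be a character of $\Omega$ with $d_k(\chi)$ nontrivial coordinates in row $k$. Then $\E_{\mu_s}\chi(y-x)=\prod_ks_k^{d_k(\chi)}$. By Fourier inversion, $F(s)=\sum_\chi c_\chi\prod_ks_k^{d_k(\chi)}$, where the $c_\chi$ are the diagonal entries of $A/|\Omega|$ in the orthonormal basis of characters. Hence $\sum_\chi|c_\chi|\le\|A\|_{\rm tr}/|\Omega|\le\sqrt r\,\|A\|_F/|\Omega|\le r^{3/2}$. \hfill$\square$

\medskip
Scores have no a priori bound. The next lemma supplies one.

\begin{lemma}[Trimming]\label{lem:trim}
Let a matrix have rank at most $r$, and let at most a fraction $\eta\in(0,1]$ of its entries lie outside $[-1,1]$. One can delete a fraction $\delta_1$ of the rows and a fraction $\delta_2$ of the columns, with $\delta_1+\delta_2\le2\sqrt{r\eta}$, so that all remaining entries lie in $[-r,r]$.
\end{lemma}

\noindent\textbf{Proof}: Sample $N=\lfloor\sqrt{r/\eta}\rfloor$ rows uniformly and independently. Keep a row if it is a combination of at most $r$ sampled rows with coefficients in $[-1,1]$. Keep a column if its entries in all sampled rows lie in $[-1,1]$. The kept entries then lie in $[-r,r]$, and $\E\delta_2\le N\eta$. Among any $N+1$ rows, a basis of maximal volume expresses the others with coefficients in $[-1,1]$, by Cramer's rule. By exchangeability, $\E\delta_1\le r/(N+1)$. So some sample has $\delta_1+\delta_2\le2\sqrt{r\eta}$. \hfill$\square$

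\head{The datasets}: Let $q=2$. For each $x\in\Omega$ we take one graph $(x,+)$ in class $+$ and one graph $(x,-)$ in class $-$.

For general $K$, each graph is a path on $n$ nodes. The $k$th attribute of node $i$ is $(i,x_{ki})$, and one further attribute records the class. The $k$th kernel is the cosine similarity of the histograms of attribute $k$. It equals $\alpha_k$.

For WL and SP we use graphs with one label per node. For each $i\le n$, take $n^3$ disjoint edges with all endpoints labeled $(1,i,x_{1i})$, and a clique on $n^2$ nodes labeled $(2,i,x_{2i})$. Add one edge whose endpoints are labeled by the class. In every WL round, two nodes have the same color exactly when they have the same label. The SP features count connected pairs of nodes by their labels and distance. Before normalization, the two kernels are therefore proportional to
\[
4n^7\alpha_1+n^5\alpha_2+4\mathbf S\qquad\text{and}\qquad n^7\alpha_1+n\tbinom{n^2}{2}^2\alpha_2+\mathbf S .
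\]
FGSD ignores node labels, and all these graphs have the same unlabeled shape. Hence
\begin{equation}\label{eq:real}
\mathrm{WL}=\alpha_1+O(n^{-2}),\qquad\mathrm{SP}=\alpha_2+O(n^{-2}),\qquad\mathrm{FGSD}=1 .
\end{equation}

\head{Proof of (b)}: Put $\gamma=10\eps$ and $w=4\gamma$. Choose an even $n=\Theta(\sqrt K/\eps^3)$ large enough that the errors in \eqref{eq:real} are at most $\eps$, and that $10r\sqrt{r\eta}\le1/10$ for all $r\le e^{\sqrt K/\eps}$. Suppose an embedding of width $h$ $\eps$-orders $T$, and let $r=h+1$. We may assume $r\le e^{\sqrt K/\eps}$.

Keep only the rows of $M$ in class $+$, indexed by $x$. For a column $j=(y,+)$ let $\tau(x,j)=\max_k\rho_k(x,y)$, and for $j=(y,-)$ let $\tau(x,j)=\min_k\rho_k(x,y)$. Since $|T-(1+\tau)/2|\le\eps$,
\begin{equation}\label{eq:ord}
\tau(x,j)\ge\tau(x,l)+\gamma\quad\Longrightarrow\quad M(x,j)>M(x,l).
\end{equation}
Define the nondecreasing function $\psi_x(b)=\max\{M(x,j):\tau(x,j)\le b\}$, with $\max\emptyset=-\infty$. By \eqref{eq:ord},
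\begin{equation}\label{eq:psi}
\psi_x(\tau(x,j)-\gamma)<M(x,j)\le\psi_x(\tau(x,j)).
\end{equation}
Each row has columns with $\tau=-1$ and with $\tau=0$, so $-\infty<\psi_x(-w)<\psi_x(w)$. Apply an increasing affine map to each row so that $\psi_x(\pm w)=\pm1$. The rank is now at most $r$. By \eqref{eq:psi}, and by \eqref{eq:hoeff} at $s=0$, all but a fraction $\eta$ of the entries lie in $[-1,1]$.

Apply Lemma~\ref{lem:trim}, and set the deleted rows and columns to zero. The resulting matrix $A$ has rank at most $r$ and entries in $[-r,r]$. Let $F_\pm$ be the polynomials that Lemma~\ref{lem:avg} gives for its two blocks of columns. Let $\bar\psi_x$ be $\psi_x$ clipped to $[-r,r]$, and let $\psi$ be the average of $\bar\psi_x$ over $x$. Then $\psi(\pm w)=\pm1$.

Draw $(x,y)$ from $\mu_s$. Outside an event of probability at most $\eta+\delta_1+2\delta_2\le5\sqrt{r\eta}$, the entry $(x,(y,-))$ is kept and $\|\rho-s\|_\infty\le\gamma$. In that case \eqref{eq:psi} gives
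\[
\bar\psi_x(\min s-2\gamma)\le A(x,(y,-))\le\bar\psi_x(\min s+2\gamma).
\]
On the exceptional event, each inequality fails by at most $2r$. Taking expectations proves \eqref{eq:sand}, and the same argument applies to $F_+$. Lemma~\ref{lem:key}, with $e^L=2r^{3/2}$, now gives $\log(2(h+1)^{3/2})\ge c\sqrt K/\eps$. For small $\eps_0$ this proves (b).

\head{Proof of (c)}: Use the dataset and parameters of (b) for WL and SP, so that $\rho=(\rho_1,\rho_2)$. Let $M_-(x,y)$ be the score of $(x,+)$ against $(y,-)$. By \eqref{eq:real}, $\sigma(M_-)$ is within $2\eps$ of $(1+\min\rho)/2$. Put $M_+(x,y)=-M_-(x,\bar y)$, where $\bar y$ is the complement of $y$. Then $\sigma(M_+)$ is within $2\eps$ of $(1+\max\rho)/2$. The matrix $[M_+\ M_-]$ has rank at most $h$ and satisfies \eqref{eq:ord}. The proof of (b) used nothing else about $M$, so $h\ge e^{c/\eps}$. \hfill$\square$

\section{Proof of Theorem \ref{thm:mse}}

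Use the dataset of \eqref{eq:real} with $n=\lceil C_0\log h\rceil$, where $C_0$ is a large constant. Consider the block with rows in class $+$ and columns in class $-$, which contains a quarter of all pairs. Expectations below are uniform over this block.

Identify $\Omega$ with $\{\pm1\}^{2\times n}$. Fix a smooth function $\lambda:[0,1]\to[-2,2]$ that equals $\logit$ on $[1/4,3/4]$. For $u\in\Omega$, let $j_k$ count the entries $+1$ in row $k$, and put $f(u)=\lambda(\min(j_1,j_2)/n)$. We first show that the matrix $f(x\circ y)$ is far from having rank $h$.

Let $D_i$ and $E_i$ take the half-difference and the average in coordinate $i$ of the first row. For fixed $j_2$, put $\varphi(j)=\lambda(\min(j,j_2)/n)$ and $\kappa(j)=\varphi(j+2)-2\varphi(j+1)+\varphi(j)$. Then
\[
D_1D_2f=\frac{\kappa(j)}4,\qquad D_1D_2D_3E_4f=\frac{\kappa(j+2)-\kappa(j)}{16},
\]
where in each formula $j$ counts the entries $+1$ among the untouched coordinates of the first row. In both cases the event $j+1=j_2$ has probability $\Theta(n^{-1/2})$. We have $\kappa(j)=O(1/n)$ on this event and $\kappa(j)=O(n^{-2})$ off it. If $j+1=j_2\in[n/3,2n/3]$, then $|\kappa(j)|\ge4/n$ and $\kappa(j+2)=0$.

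Let $\omega_d$ be the sum of $\hat f(U)^2$ over the sets $U$ with exactly $d$ elements in the first row, and let $\pi_d=\frac{d(d-1)}{n(n-1)}$. By Parseval's identity and the symmetry of $f$,
\begin{align*}
\sum_d\omega_d\pi_d&=\E(D_1D_2f)^2\le Cn^{-5/2},\\
\sum_d\omega_d\pi_d\,\frac{(d-2)(n-d)}{(n-2)(n-3)}&=\E(D_1D_2D_3E_4f)^2\ge cn^{-5/2}.
\end{align*}
For $d\ge2$ the fraction is at most $1$, and it is at most $2\delta$ when $d\notin[\delta n,(1-\delta)n]$. So, for a small absolute constant $\delta$, the levels $\delta n\le d\le(1-\delta)n$ carry weight at least $cn^{-5/2}$. Each coefficient at these levels is repeated at least $\binom nd\ge2^{\delta n}$ times, so its square is at most $4\cdot2^{-\delta n}$. The singular values of the matrix $f(x\circ y)$ are $|\Omega|\,|\hat f(U)|$. By the Eckart--Young theorem,
\[
\E(M-f)^2\ge cn^{-5/2}-4h2^{-\delta n}.
\]

Outside an event of probability at most $Ce^{-cn}$, we have $\min(j_1,j_2)/n\in[1/3,2/3]$. There, $|\logit T-f|\le Cn^{-2}$ by \eqref{eq:real}. Also $|M-\logit T|\le CB|\sigma(M)-T|$, because $|M|\le B$ and $|\logit T|\le2$. Hence
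\[
\E(M-f)^2\le CB^2\,\E(\sigma(M)-T)^2+Cn^{-4}+CB^2e^{-cn}.
\]
Since $B\le h$ and $C_0$ is large, the last two displays give $\E(\sigma(M)-T)^2\ge cB^{-2}n^{-5/2}$. \hfill$\square$

\section{Proof of Theorem \ref{thm:fold}}

We use the usual log-sum-exp approximation. Put $A_{ij}=\sum_k\exp(\beta e_{ij}\Ka^{(k)}_{ij})$. Then
\[
e^{\beta e_{ij}T_{ij}}\le A_{ij}\le Ke^{\beta e_{ij}T_{ij}}.
\]
Splitting $A$ along $\mathbf S$ and $\mathbf J-\mathbf S$, and expanding the exponentials, gives $\gamma_2(A)\le3Ke^\beta$. Apply (F1) with $\delta=e^{-\beta}/4$. The width is at most $CK^2e^{4\beta}\log m\le K^{C/\eps}\log m$, and $M_{ij}/A_{ij}\in[1/2,2]$. So $|\log M_{ij}-\beta e_{ij}T_{ij}|\le\log(2K)=\beta\eps$, which proves (a).

For (b), put $A'_{ij}=e_{ij}(A_{ij}-e^{\beta e_{ij}\theta})$. Since $e^{\beta\eps}=2K$, this is at least $e^{-\beta}/2$ when $T_{ij}\ge\theta+\eps$, and at most $-e^{-\beta}/2$ when $T_{ij}\le\theta-\eps$. Also $\gamma_2(A')\le3(K+1)e^\beta$. Apply (F1) with the same $\delta$. \hfill$\square$

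\section{Proof of Theorem \ref{thm:unsup}}

\textbf{Proof Part I (Upper Bound)}: Let $d=\lceil\sqrt{6/\eps}\,\rceil$. Let $f$ be the Fej\'er polynomial of degree $d-1$, defined by $f(\sin^2\vartheta)=\sin^2(d\vartheta)/(d\sin\vartheta)^2$. It satisfies $f(0)=1$ and $0\le f(t)\le\min(1,1/(d^2t))$ on $[0,1]$. The polynomial
\[
p_0(t)=-\int_t^1\frac{1-f(u)}u\,du
\]
is nondecreasing on $[0,1]$, and $|p_0|\le2d^2$ there by Markov's inequality. For $t>0$ we have $t\le e^{p_0(t)}\le te^{1/(d^2t)}$. Use the upper estimate for $t\ge d^{-2}$, and monotonicity for smaller $t$. This gives $0\le e^{p_0(t)}-t\le3/d^2$ on $[0,1]$.

For $p(t)=p_0(t)-p_0(1-t)$ it follows that
\[
|\sigma(p(t))-t|=\Big|\frac{e^{p_0(t)}}{e^{p_0(t)}+e^{p_0(1-t)}}-t\Big|\le\frac3{d^2}\le\frac\eps2 .
\]
By (F2), $\gamma_2(p(\Ka^{(k)}))\le e^{Cd}$. Apply (F1) with $\delta=\eps$ to each $k$, and concatenate the $K$ embeddings.

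\head{Proof Part II (Lower Bound)}: Take $q=3$, $K=1$, $\gamma=\eps$ and $n=\lceil C\eps^{-3}\rceil$ in \eqref{eq:hoeff}. The graph of $x\in\Omega$ consists of $n$ disjoint edges, and both ends of edge $i$ are labeled $(i,x_i)$. Then WL and SP both equal $\alpha_1$. Suppose an embedding of width $h\le e^{1/\sqrt\eps}$ $\eps$-fits this kernel through $\sigma$.

Under $\mu_s$ with $s=(3t-1)/2$, we have $|\sigma(M)-t|\le2\eps$ with probability at least $1-\eta$. Taking $t=1/3$ shows that all but a fraction $\eta$ of the scores lie in $[-1,1]$. Trim $M$ by Lemma~\ref{lem:trim}, setting the deleted entries to zero. Let $F$ be the polynomial of Lemma~\ref{lem:avg}, and put $H(t)=F((3t-1)/2)$. Then $|H|\le h^{3/2}$ on the complex disc $|t|\le1/3$.

For $t\in[100\eps,1/50]$ we have $|\logit(t\pm2\eps)-\log t|\le1/20$. Hence, by the choice of $n$,
\[
|H(t)-\log t|\le\tfrac1{20}+3\sqrt{h\eta}\,\big(h+\log(1/\eps)\big)\le\tfrac1{10}.
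\]
Put $G(t)=5(H(2t)-H(t)-\log2)$. Then $|G|\le1$ on $[100\eps,1/100]$ and $|G|\le14h^{3/2}$ on the disc $|t|\le1/6$, while $|G(0)|=5\log2>e$. Apply (F3) to $\zeta\mapsto G(100\eps+\zeta^2)$ with $R=1/20$, at the point $\zeta=10i\sqrt\eps$. This gives $1\le400\sqrt\eps\,\log(14h^{3/2})$, and so $h\ge e^{c/\sqrt\eps}$ for small $\eps_0$. \hfill$\square$

\end{document}
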